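\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lrarr}{\leftrightarrow}
\newcommand{\dcup}{\mathbin{\dot\cup}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\TV}{TV}

\title{Dense Separation and Information Inequalities\\ for DAG Models with Hidden Variables}
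\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evans showed that a directed acyclic graph with hidden variables can make two observed variables equal, while the others are independent noise, exactly when the two are `densely connected'. We prove that this dichotomy is robust, with constants that depend on neither the size of the graph nor the state spaces. If two variables are not densely connected, their mutual information is at most $\Delta$, the Kullback--Leibler divergence measuring how far the other observed variables are from independent noise. More generally, we give a polynomial time graphical criterion, \emph{dense separation}, under which $I(X_A;X_B\mid X_C)\le(|A\cup B\cup C|-1)\,\Delta$. Each value of the constant is attained in some graph, and when the criterion fails the left side can be arbitrarily large with $\Delta=0$. For finite state spaces, and a pair that is not densely connected, we find the exact Kullback--Leibler and Hellinger distances to the model from any distribution in which only that pair is dependent: they are the same as for the graph with no edges. For real variables the independence in Evans' theorem can be dropped altogether. One variable can equal another with positive probability, while all variables but the first have a joint density, if and only if the two are densely connected.
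\end{abstract}

\section{Introduction}\label{sec:intro}

A directed acyclic graph (DAG) describes a system in which each variable is generated from its parents and some private noise. If part of the system is hidden, the graph still restricts the distribution of the rest. Some of the restrictions are conditional independences. Others, the \emph{nested} or \emph{Verma} constraints, are independences that emerge only after the distribution has been divided, perhaps many times over, by conditional probabilities.

A restriction of the first kind comes with a unit of measurement: a distribution whose conditional mutual information is one bit lies at least one bit away from the model. The second kind behaves differently.

\begin{exm}\label{exm:verma}
The graph in Figure \ref{fig:verma}(a) implies that, for positive distributions,
\begin{equation}\label{eq:verma}
\sum_{x_t}P(x_t\mid x_w)\,P(x_v\mid x_w,x_t,x_r)
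\end{equation}
does not depend on $x_w$. Under $P_\epsilon$, let $X_v=X_w$ be a fair bit; independently of this, let $X_t$ and $X_r$ be fair bits that differ with probability $\epsilon$. For every $0<\epsilon\le 1/2$ the quantity \eqref{eq:verma} is the indicator that $x_v=x_w$, so the constraint fails as badly as it can. Yet $P_\epsilon$ is within total variation distance $\epsilon$ of $P_0$, and $P_0$ is in the model: take a hidden fair bit $H$ and set
\[
X_t=X_w\oplus H,\qquad X_r=X_t,\qquad X_v=X_r\oplus H,
\]
where $\oplus$ is addition modulo 2.
\end{exm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[o/.style={circle,draw,minimum size=6mm,inner sep=0pt},>=stealth,thick]
\node[o] (w) at (0,0) {$w$}; \node[o] (t) at (1.3,0) {$t$};
\node[o] (r) at (2.6,0) {$r$}; \node[o] (v) at (3.9,0) {$v$};
\node[o,dashed] (h) at (2.6,1) {$h$};
\draw[->] (w)--(t); \draw[->] (t)--(r); \draw[->] (r)--(v);
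\draw[->] (h)--(t); \draw[->] (h)--(v);
\node at (1.95,-0.8) {(a)};
\begin{scope}[xshift=6cm]
\node[o] (w) at (0,0) {$w$}; \node[o] (t) at (1.3,0) {$t$};
\node[o] (r) at (2.6,0) {$r$}; \node[o] (v) at (3.9,0) {$v$};
\draw[->] (w)--(t); \draw[->] (t)--(r); \draw[->] (r)--(v);
\draw[<->] (t) to[bend left=45] (v);
\node at (1.95,-0.8) {(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) The Verma graph, with $h$ hidden. (b) The corresponding mixed graph.}
\label{fig:verma}
\end{figure}

The distribution $P_{1/2}$, in which two variables are equal and everything else is independent, was studied by \citet{evans21}. He proved that a graph can generate such a distribution if and only if the two vertices are \emph{densely connected}, which is to say that no nested constraint lies between them. The impossibility half of his proof exhibits a violated nested constraint. As the example shows, this leaves open whether the model comes close. It also leaves open whether a slight dependence among the other variables could be amplified, in a large graph, into a strong dependence between the two.

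We show that neither can happen. If $v$ and $w$ are not densely connected, then the set $Z$ of other observed variables can be cut into two parts $Z_0$ and $Z_1$ such that
\begin{equation}\label{eq:pair}
I(X_v;X_w)\;\le\;I(X_{Z_0};X_{Z_1})+I(X_v,X_w;X_Z)
\end{equation}
for every distribution in the model, on any state spaces. Thus each bit that $v$ and $w$ share in secret must be paid for by a bit of visible dependence across the cut, however large the graph is. In Example \ref{exm:verma} the payment is the equality $X_t=X_r$.

\subsection{Previous Work and Contribution}

Constraints such as \eqref{eq:verma} go back to \citet{robins86} and \citet{verma90}. \citet{tian02} gave an algorithm for finding them, \citet{richardson23} organized them into the nested Markov model, and \citet{evans18} proved that they are the only equality constraints for discrete variables. Dense connection and arid graphs are due to \citet{shpitser18}. This theory concerns exact equalities, and its operations need not be stable. Indeed \citet{schulman16} found identification problems on $n$ vertices with condition number $\Omega(\exp(n^{0.49}))$; see also \citet{bellot26}.

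A second line of work derives inequalities. \citet{chaves14} obtain entropic ones by eliminating the hidden variables from a linear system, and \citet{sachs26} derive complete sets of constraints for discrete variables in a restricted class of graphs. Closest to us are \citet{finkelstein21}, who show that the e-separation criterion of \citet{evans12} implies $I(X_A;X_B\mid X_C,X_Z)\le H(X_Z)$ for discrete $X_Z$. Their bound charges for the \emph{entropy} of the intervening variables, so it is weakest when these are independent and uniform. Ours charges only for their \emph{dependence}.

Our contributions are the following.
\begin{itemize}
\item We extend dense connection from pairs to triples of sets $A,B,C$. Its absence is necessary and sufficient for $I(X_A;X_B\mid X_C)$ to be bounded by the dependence involving the remaining observed variables (Theorem \ref{thm:main}). The constant is at most $|A\cup B\cup C|-1$, and no smaller constant serves for all graphs. When no other variables remain, the criterion is m-separation.
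\item For finite state spaces, any violation of the inequality is a lower bound on the Kullback--Leibler distance to the model (Proposition \ref{prop:dist}). For the distributions of Evans' theorem we find the distance exactly, in every graph that does not densely connect the pair (Theorem \ref{thm:gap}).
\item For real variables, the independence in Evans' theorem can be replaced by the mere existence of a density (Corollary \ref{cor:ties}).
\item Every pair that is not densely connected has a separating set, up to an error of one observed mutual information (Theorem \ref{thm:sep}). For finite state spaces, a graph is arid exactly when the confounding bias at each vertex obeys a bound of the same kind (Theorem \ref{thm:bias}).
\end{itemize}

The proofs rest on one observation. A nested constraint is reached by alternately discarding vertices outside a district and vertices that are not ancestors. Each step splits off a conditional distribution, and one would expect each to cost a constant factor. However, all the factors of the first type multiply to a single conditional distribution, and for a different reason so do all those of the second type (Lemma \ref{lem:peel}). The number of steps therefore does not matter.

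Several ingredients are borrowed. The individual steps are those of \citet{tian02}. Our converse adapts the parity constructions of \citet{shpitser06} and \citet{evans21}. Feeding a mechanism with independent inputs is a device of \citet{janzing13}. The regrouping of factors in a Hellinger affinity resembles the cut-and-paste lemma of \citet{baryossef04}, and inequalities of H\"older type were applied to networks by \citet{renou19}.

Sections \ref{sec:prelim} and \ref{sec:models} set out the graphs and models, and Section \ref{sec:dense} defines the criterion. The factorization is proved in Section \ref{sec:fact}, the main results in Section \ref{sec:main}, and the results on separating sets and bias in Section \ref{sec:sep}. Section \ref{sec:exm} shows that the bounds are attained, and Section \ref{sec:disc} discusses their use and their limits.

\section{Preliminaries}\label{sec:prelim}

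\subsection{Graphical Definitions}

An \emph{acyclic directed mixed graph} (ADMG) $\G$ has a finite vertex set $V$, directed edges ($\to$) that form no directed cycle, and bidirected edges ($\lrarr$). For $W\subseteq V$ we write $\pa(W)$, $\an(W)$ and $\de(W)$ for the parents, ancestors and descendants of $W$, counting each vertex as its own ancestor and descendant. We put $\fa(W)=W\cup\pa(W)$. For $B\subseteq W$, the set $\an_W(B)$ consists of the vertices with a directed path to $B$ inside $W$. A set is \emph{bidirected-connected} if any two of its vertices are joined by a bidirected path inside it, and the maximal such subsets of $W$ are the \emph{districts} of $W$.

\begin{dfn}[\citealp{shpitser18,evans21}]\label{dfn:dc}
The \emph{closure} $\langle B\rangle$ is the largest set $W\supseteq B$ inside which every vertex has both a directed and a bidirected path (possibly of length zero) to $B$. Distinct vertices $v,w$ are \emph{densely connected} if $w\in\pa(\langle v\rangle)$, or $v\in\pa(\langle w\rangle)$, or $\langle\{v,w\}\rangle$ is bidirected-connected. The graph is \emph{arid} if $\langle v\rangle=\{v\}$ for all $v$.
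\end{dfn}

\subsection{Measures of Dependence}

Each vertex $v$ carries a variable $X_v$ with values in a measurable space $\X_v$, and $P_W$ is the margin of a distribution $P$ over $X_W$. Logarithms are to base 2, and $\KL$, $H$ and $I$ denote Kullback--Leibler divergence, entropy and mutual information. On general spaces, $I(X_A;X_B\mid X_C)$ is the supremum of the values obtained when each variable in $A\cup B$ is replaced by a finite-valued function of itself \citep{wyner78}. The \emph{total correlation} of disjoint, possibly empty, blocks is
\[
\TC(X_{W_1};\dots;X_{W_l})=\KL\bigl(P_{W_1\cup\dots\cup W_l}\,\|\,P_{W_1}\otimes\dots\otimes P_{W_l}\bigr).
\]
It cannot increase when blocks are merged or variables are discretized.

We also use the total variation distance $\TV(P,Q)\in[0,1]$ and the Hellinger affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$. The affinity is at least $1-\TV$, vanishes only for mutually singular distributions, and cannot decrease under discretization.

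\section{Markov Models}\label{sec:models}

\begin{dfn}
The model $\M(\G)$ consists of the distributions of $X_V$ generated by structural equations
\begin{equation}\label{eq:sem}
X_v=g_v(X_{\pa(v)},U_v),\qquad v\in V,
\end{equation}
where the $g_v$ are measurable, and the errors $U_W$ and $U_{W'}$ are independent whenever $W$ and $W'$ are disjoint and joined by no bidirected edge.
\end{dfn}

This model contains the observed margins of every DAG whose latent projection is $\G$, as one sees by substituting the equations of the hidden variables into those of their children. Our bounds therefore hold for all these DAGs. Our constructions use only the \emph{canonical DAG}, which has one hidden variable, with two children, for each bidirected edge. Observed variables that are of no interest may be treated as hidden.

\subsection{Kernels}

In this subsection the state spaces $\X_v$ are finite, but probabilities may be zero. A conditional distribution that is defined as a ratio is taken to be uniform wherever the denominator vanishes. A function is \emph{free of} $x_T$ if it does not depend on it.

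Given equations \eqref{eq:sem} that generate $Q$, put
\[
q_W(x)=\Pr\bigl(g_v(x_{\pa(v)},U_v)=x_v\text{ for all }v\in W\bigr),\qquad W\subseteq V.
\]
This is the distribution of $X_W$ under an intervention that sets the other variables. It is a function of $x_{\fa(W)}$, and $q_V=Q$ and $q_\emptyset=1$.

\begin{lem}[\citealp{tian02}]\label{lem:tian}\leavevmode
\begin{enumerate}
\item[(i)] If $W$ and $W'$ are disjoint and joined by no bidirected edge, then $q_{W\cup W'}=q_W\,q_{W'}$.
\item[(ii)] If $T\subseteq W$ has no children in $W\setminus T$, then $\sum_{x_T}q_W=q_{W\setminus T}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is the independence of $U_W$ and $U_{W'}$. For (ii), sum over the vertices $t\in T$ in reverse topological order. At its turn, $x_t$ occurs only on the right of the equation $g_t(x_{\pa(t)},U_t)=x_t$, and these events partition the probability space.
\end{proof}

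Fix a topological order of $V$. We call a function \emph{sequential on $W$} if it has the form $\prod_{v\in W}\kappa_v(x_v\mid x_{<v})$, where each $\kappa_v$ is a conditional distribution and $x_{<v}$ lists all earlier variables, whether or not they are in $W$.

\begin{lem}\label{lem:seq}\leavevmode
\begin{enumerate}
\item[(i)] A function that is sequential on $W$ sums to one over $x_W$. A product of functions that are sequential on disjoint sets is sequential on their union.
\item[(ii)] The kernel $q_W$ is sequential on $W$, and so is any distribution on $\X_W$.
\item[(iii)] If $f$ is sequential on $W$ and $Z\subseteq W$, then $\sum_{x_Z}f$ is sequential on $W\setminus Z$, with factors free of $x_Z$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), sum in reverse order; the statement about products is immediate. For (ii), let $\kappa_v$ be the ratio of $q_{\{a\in W:a\le v\}}$ to $q_{\{a\in W:a<v\}}$ and use Lemma \ref{lem:tian}(ii). The claim about distributions is the chain rule.

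For (iii), number the vertices $1,\dots,n$. Let $f^v$ be the product of those factors of $f$ with index at most $v$, summed over all $x_z$ with $z\in Z$ and $z\le v$, and let $f^0=1$. If $v\notin W$ or $v\in Z$, then $f^v=f^{v-1}$. If $v\in W\setminus Z$, then $\sum_{x_v}f^v=f^{v-1}$, so $f^v$ is $f^{v-1}$ times a conditional distribution of $x_v$ given the earlier variables outside $Z$. Finally, $f^n=\sum_{x_Z}f$.
\end{proof}

\section{Dense Separation}\label{sec:dense}

Fix a non-empty set $S\subseteq V$ of variables of interest, and write $Z=V\setminus S$. The dependence that involves $Z$ is measured by
\[
\Delta=\KL\Bigl(P\,\Big\|\,P_S\otimes\bigotimes_{z\in Z}P_z\Bigr).
\]
This vanishes exactly when the variables in $Z$ are independent of $X_S$ and of one another. For finite state spaces it equals $H(X_S)+\sum_{z\in Z}H(X_z)-H(X_V)$.

\begin{dfn}
A non-empty set $R\subseteq V$ is \emph{rooted} (in $S$) if it is bidirected-connected and $R=\an_R(S\cap R)$. The maximal rooted sets are the \emph{dense components} of $S$.
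\end{dfn}

Every singleton in $S$ is rooted, and so is the union of two rooted sets that intersect. Hence the dense components are disjoint, and every vertex of $S$ belongs to one.

\begin{dfn}\label{dfn:ds}
Let $A,B,C$ be disjoint, with $A$ and $B$ non-empty, and take $S=A\cup B\cup C$. We say that $A$ and $B$ are \emph{densely separated given $C$} if there is no rooted set $R$ for which $\fa(R)$ meets both $A$ and $B$.
\end{dfn}

It is enough to check the dense components, and Remark \ref{rmk:algo} shows how to find them in polynomial time. If $S=V$ they are the districts of $\G$, and the definition reduces to m-separation \citep{richardson03}. At the other extreme we recover Definition \ref{dfn:dc}.

\begin{prop}\label{prop:pair}
Distinct vertices $v,w$ are densely separated given $\emptyset$ if and only if they are not densely connected.
\end{prop}

\begin{proof}
Take $S=\{v,w\}$. In the three cases of Definition \ref{dfn:dc}, the sets $R=\langle v\rangle$, $\langle w\rangle$ and $\langle S\rangle$ respectively are rooted and have $S\subseteq\fa(R)$.

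Conversely, let $R$ be rooted with $S\subseteq\fa(R)$. If $S\subseteq R$ then $R\subseteq\langle S\rangle$, so $v$ and $w$ lie in the same district of $\langle S\rangle$, and this set is bidirected-connected. Otherwise $R$ contains just one of the two, say $v$. Then $R\subseteq\langle v\rangle$, and so $w\in\pa(\langle v\rangle)$.
\end{proof}

\section{A Factorization}\label{sec:fact}

State spaces are finite in this section. The first lemma separates one dense component from the rest of the graph, and leaves only two other factors.

\begin{lem}\label{lem:peel}
Let $R$ be a dense component of $S$, and let $R\subseteq W\subseteq V$. There is a partition $W=R\dcup F\dcup T$, determined by $\G$, $S$, $R$ and $W$, with the following properties.
\begin{enumerate}
\item[(a)] The set $T$ is disjoint from $S$ and from $\fa(R)$. Every other dense component contained in $W$ is contained in $F$.
\item[(b)] For any equations \eqref{eq:sem} we have $q_W=q_R\,q_F\,\tau$, where $\tau$ is a non-negative function of $x_{\fa(W)}$ with $\sum_{x_T}\tau=1$.
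\end{enumerate}
\end{lem}

\begin{proof}
Put $W_0=W$, and for $i\ge1$ define
\begin{equation}\label{eq:chain}
\begin{aligned}
D_i&=\text{the district of $W_{i-1}$ containing $R$}, &\qquad F_i&=W_{i-1}\setminus D_i,\\
W_i&=\an_{D_i}(S\cap D_i), & T_i&=D_i\setminus W_i.
\end{aligned}
\end{equation}
A rooted subset of $W_{i-1}$ lies in one district of $W_{i-1}$, so it is contained either in $F_i$ or in $D_i$. In the latter case it is contained in $W_i$. In particular $R\subseteq W_i$ for all $i$, so the recursion is well defined. Stop at the first $m$ with $W_m=W_{m-1}$. Then $W_m=D_m$ is rooted and contains $R$, so it equals $R$. Let $F=\bigcup_iF_i$ and $T=\bigcup_iT_i$.

Any other dense component in $W$ is disjoint from $W_m$, so it is contained in some $F_i$. The set $T_i$ avoids $S$. Also
\begin{equation}\label{eq:free}
T_i\cap\fa(W_i)=\emptyset,
\end{equation}
since a vertex of $D_i$ with a child in $W_i$ is itself in $W_i$. As $R\subseteq W_i$, this proves (a).

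By Lemma \ref{lem:tian}(i), $q_{W_{i-1}}=q_{F_i}q_{D_i}$. By \eqref{eq:free} and Lemma \ref{lem:tian}(ii), $q_{D_i}=q_{W_i}\tau_i$, where $\tau_i$ is a function of $x_{\fa(D_i)}$ that sums to one over $x_{T_i}$. Therefore
\[
q_W=q_R\cdot\prod_{i=1}^mq_{F_i}\cdot\prod_{i=1}^m\tau_i.
\]
No bidirected edge joins $F_i$ to $D_i$, and $D_i$ contains $F_l$ for all $l>i$. So the first product is $q_F$, by Lemma \ref{lem:tian}(i). Let $\tau$ be the second. For $l>i$ we have $D_l\subseteq W_i$, so $\tau_l$ is free of $x_{T_i}$ by \eqref{eq:free}. Summing $\tau$ over $x_{T_1}$, then $x_{T_2}$, and so on, therefore gives one.
\end{proof}

\begin{rmk}\label{rmk:algo}
To find the dense component containing $s\in S$, run \eqref{eq:chain} from $W_0=V$, always taking the district that contains $s$. This needs $O(|V|)$ graph searches.
\end{rmk}

From now on, given $A,B,C$ as in Definition \ref{dfn:ds}, we put
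\begin{equation}\label{eq:k}
k=\min\bigl\{|S\cap\de(A)|,\ |S\cap\de(B)|\bigr\}.
\end{equation}
In a topological order, the first vertex of $A\cup B$ lies in one of the two sets and is not a descendant of the other. Hence $1\le k\le|S|-1$. We have $k=1$ whenever $A$ is a single vertex with no descendants in $B\cup C$, and always when $|S|=2$.

\begin{prop}\label{prop:fact}
Let $A$ and $B$ be densely separated given $C$. There is a partition of $Z$ into possibly empty sets $Z_0,\dots,Z_k$, determined by $\G,A,B,C$, with the following property. For every $Q\in\M(\G)$ and every product $u=u_0\cdots u_k$ of distributions $u_j$ on $\X_{Z_j}$,
\begin{equation}\label{eq:fact}
Q(x)\,u(x_Z)^k=\bar q(x_S)\prod_{j=0}^k\nu_j(x_Z\mid x_S),
\end{equation}
where the $\nu_j$ are conditional distributions, and $\bar q$ is a distribution under which $X_A$ and $X_B$ are independent given $X_C$.
\end{prop}

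\begin{proof}
By symmetry assume that $k=|S\cap\de(A)|$, and use a topological order in which $\de(A)$ comes last. Let $R_1,\dots,R_l$ be the dense components that meet $S\cap\de(A)$, so that $l\le k$.

Apply Lemma \ref{lem:peel} to $R_1$ with $W=V$. The resulting set $F$ contains $R_2,\dots,R_l$, so we may apply the lemma to $R_2$ with $W=F$, and so on. Let $T_j$ and $\tau_j$ be the set and function obtained for $R_j$, and let $R_0$ be the last set $F$. Put $T_0=\emptyset$ and $\tau_0=1$, and for $l<j\le k$ put $R_j=T_j=\emptyset$ and $\tau_j=1$. Then
\[
Q=\prod_{j=0}^kq_{R_j}\tau_j .
\]
The sets $S\cap R_j$ partition $S$, and the sets $Z_j=(R_j\setminus S)\cup T_j$ partition $Z$. Now define
\[
m_j=q_{R_j}\,\tau_j\prod_{i\ne j}u_i,\qquad f_j=\sum_{x_Z}m_j,\qquad\nu_j=m_j/f_j,\qquad\bar q=\prod_{j=0}^kf_j.
\]
Each $u_i$ occurs in $k$ of the $m_j$, so $\prod_jm_j=Qu^k$. This is \eqref{eq:fact}.

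It remains to study $\bar q$. The only factor of $m_j$ that involves $x_{T_j}$ is $\tau_j$, which sums to one over $x_{T_j}$. So $f_j$ is unchanged if we replace $\tau_j$ by the uniform distribution on $\X_{T_j}$. This has two consequences. First, $f_j$ is a function of $x_{S\cap\fa(R_j)}$. Second, the modified $m_j$ is sequential on $R_j\cup Z$, so $f_j$ is sequential on $S\cap R_j$ by Lemma \ref{lem:seq}. Thus $\bar q$ is sequential on $S$, and is a distribution.

The set $S\cap R_0$ avoids $\de(A)$, so all its vertices precede $A$, and $f_0$ is free of $x_A$. For $j\ge1$, dense separation shows that $f_j$ is free of $x_A$ or free of $x_B$. Hence $\bar q$ is a function of $x_{A\cup C}$ times a function of $x_{B\cup C}$, which gives the conditional independence.
\end{proof}

\section{Main Results}\label{sec:main}

We first turn the factorization into lower bounds on the distance to the model. A subscript $P$ indicates the distribution under which a quantity is computed.

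\begin{prop}\label{prop:dist}
Let the state spaces be finite, let $A$ and $B$ be densely separated given $C$, and take $Z_0,\dots,Z_k$ from Proposition \ref{prop:fact}. Let $Q\in\M(\G)$.
\begin{enumerate}
\item[(a)] For every distribution $P$ on $\X_V$,
\begin{align*}
\KL(P\,\|\,Q)&\ge I_P(X_A;X_B\mid X_C)-k\TC_P(X_S;X_{Z_0};\dots;X_{Z_k})\\
&\ge I_P(X_A;X_B\mid X_C)-k\,\Delta_P.
\end{align*}
\item[(b)] Suppose that $X_S,X_{Z_0},\dots,X_{Z_k}$ are independent under $P$, and put $\theta=1/(k+1)$. Then, for some distribution $\bar q$ on $\X_S$ under which $X_A$ and $X_B$ are independent given $X_C$,
\[
1-\TV(P,Q)\le\sum_xP(x)^{1-\theta}Q(x)^\theta\le\sum_{x_S}P(x_S)^{1-\theta}\,\bar q(x_S)^\theta.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Use \eqref{eq:fact} with $u_j=P_{Z_j}$.

For (a) we may assume that $Q>0$ on the support of $P$. All factors in \eqref{eq:fact} are then positive there, and
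\[
\log\frac{P(x)}{Q(x)}=\log\frac{P(x_S)}{\bar q(x_S)}+\sum_{j=0}^k\log\frac{P(x_Z\mid x_S)}{\nu_j(x_Z\mid x_S)}-k\log\frac{P(x_Z\mid x_S)}{u(x_Z)}.
\]
Take expectations under $P$. The first term gives $\KL(P_S\|\bar q)$, which is at least $I_P(X_A;X_B\mid X_C)$ because $\bar q$ has the conditional independence. Each term in the sum gives a conditional divergence, which is non-negative. The last term gives $-k$ times the total correlation, and that total correlation is at most $\Delta_P$.

For (b), the first inequality follows from $\min(a,b)\le a^{1-\theta}b^\theta$. Since $P=P_S\,u$ and $1-\theta=k\theta$, the inequality of arithmetic and geometric means gives
\[
P^{1-\theta}Q^\theta=P_S^{1-\theta}\,(Qu^k)^\theta=P_S^{1-\theta}\,\bar q^{\,\theta}\prod_{j=0}^k\nu_j^\theta\le P_S^{1-\theta}\,\bar q^{\,\theta}\cdot\theta\sum_{j=0}^k\nu_j.
\]
Now sum over $x_Z$, and then over $x_S$.
\end{proof}

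The converse uses the construction of \citet{evans21}, with a set in place of a pair.

\begin{prop}\label{prop:parity}
Let $R$ be rooted in $S$, and put $\Lambda=S\cap\fa(R)$. The canonical DAG of $\G$ can generate the uniform distribution on $\{x\in\{0,1\}^V:\bigoplus_{a\in\Lambda}x_a=0\}$.
\end{prop}

\begin{proof}
Put independent hidden fair bits on the edges of a bidirected spanning tree of $R$. For $r\in R$, let $Y_r$ be the sum modulo 2 of the bits on the edges at $r$. The $|R|-1$ hidden bits can be recovered from $Y_R$ by removing leaves one at a time, and each occurs in two of the sums. So $Y_R$ is uniform on the vectors of even parity. For $v\notin R$, let $Y_v$ be an independent fair bit.

Every vertex $a$ in $N=(R\setminus S)\cup(\Lambda\setminus R)$ has a child in $R$; choose one and call it $c(a)$. Set
\[
X_v=Y_v\oplus\bigoplus_{a\in N:\,c(a)=v}X_a,\qquad v\in V.
\]
The map from $Y_V$ to $X_V$ is a bijection of $\{0,1\}^V$. The symmetric difference of $R$ and $N$ is $\Lambda$, so $\bigoplus_{r\in R}Y_r=\bigoplus_{a\in\Lambda}X_a$, and the result follows.
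\end{proof}

\begin{thm}\label{thm:main}
Let $A,B,C,Z$ partition the vertices of an ADMG $\G$, with $A$ and $B$ non-empty. Let $S=A\cup B\cup C$, and let $k\le|S|-1$ be given by \eqref{eq:k}. The following are equivalent.
\begin{enumerate}
\item[(i)] $A$ and $B$ are densely separated given $C$.
\item[(ii)] There is a partition of $Z$ into possibly empty sets $Z_0,\dots,Z_k$ such that every distribution in $\M(\G)$, on any state spaces, satisfies
\[
I(X_A;X_B\mid X_C)\le k\TC(X_S;X_{Z_0};\dots;X_{Z_k}).
\]
\item[(iii)] Every distribution in $\M(\G)$, on any state spaces, satisfies $I(X_A;X_B\mid X_C)\le k\,\Delta$.
\item[(iv)] In every binary distribution with $\Delta=0$ generated by the canonical DAG, $X_A$ and $X_B$ are independent given $X_C$.
\end{enumerate}
If these fail, then for every $m$ the canonical DAG generates variables with $2^m$ states for which $\Delta=0$ and $I(X_A;X_B\mid X_C)=m$.
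\end{thm}

\begin{proof}
Assume (i). For finite state spaces, (ii) is Proposition \ref{prop:dist}(a) with $P=Q$. Corollary \ref{cor:transfer} in the Appendix extends it to all state spaces. Clearly (ii) implies (iii), and (iii) implies (iv).

If (i) fails, Proposition \ref{prop:parity} applies with a set $\Lambda\subseteq S$ that meets both $A$ and $B$. The resulting distribution has $\Delta=0$, $H(X_A\mid X_C)=|A|$ and $H(X_A\mid X_{B\cup C})=|A|-1$, so (iv) fails. Taking $m$ independent copies gives the last statement.
\end{proof}

By Proposition \ref{prop:pair}, the case $S=\{v,w\}$ of (ii) is the inequality \eqref{eq:pair}.

\subsection{Distance from Perfect Correlation}

For a pair the lower bounds are exact. If a graph does not densely connect $v$ and $w$, then none of its edges is of any use in approximating a dependence between these two alone.

\begin{thm}\label{thm:gap}
Suppose that $v$ and $w$ are not densely connected in $\G$. Under $P$, let the other variables be independent of $(X_v,X_w)$ and of one another.
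\begin{enumerate}
\item[(a)] If the state spaces are finite, then
\[
\min_{Q\in\M(\G)}\KL(P\,\|\,Q)=I_P(X_v;X_w),\qquad\max_{Q\in\M(\G)}\rho(P,Q)=\sigma,
\]
where $\sigma$ is the largest singular value of the matrix with entries $\sqrt{P(x_v,x_w)}$. Both optima are attained by distributions under which all the variables are independent.
\item[(b)] Let the state spaces be arbitrary. Suppose that $X_v=X_w$ under $P$, and that their common state space can be cut into $K$ sets of probability $1/K$. Then every $Q\in\M(\G)$ satisfies
\[
\rho(P,Q)\le K^{-1/2}\qquad\text{and hence}\qquad\TV(P,Q)\ge1-K^{-1/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Here $k=1$ and $\Delta_P=0$. Proposition \ref{prop:dist} gives $\KL(P\|Q)\ge I_P(X_v;X_w)$, and
\[
\rho(P,Q)\le\max_{\pi,\pi'}\sum_{x_v,x_w}\sqrt{\pi(x_v)}\,\sqrt{P(x_v,x_w)}\,\sqrt{\pi'(x_w)},
\]
where $\pi$ and $\pi'$ range over distributions. This is the maximum of a bilinear form with non-negative coefficients over non-negative unit vectors, so it equals $\sigma$. Every product distribution lies in $\M(\G)$. The two bounds are attained by $\bigotimes_{a\in V}P_a$ and by $\pi\otimes\pi'\otimes P_Z$ with the maximizing $\pi,\pi'$.

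(b) Apply Lemma \ref{lem:disc} to $Q$, starting from the given $K$ sets at $v$ and at $w$. Write $[P]$ and $[Q]$ for the resulting discretizations. The lemma provides $Q'\in\M(\G)$ with $\TV([Q],Q')\le\eta$, so by the Cauchy--Schwarz inequality
\[
\rho(P,Q)\le\rho([P],[Q])\le\rho([P],Q')+\sqrt{2\eta}.
\]
By (a), $\rho([P],Q')$ is at most the affinity between $[P]_{\{v,w\}}$ and some product distribution. Merging cells back into the $K$ original sets can only increase this affinity, and turns it into $\sum_{i=1}^K\sqrt{\pi(i)\pi'(i)/K}\le K^{-1/2}$. Now let $\eta\to0$.
\end{proof}

Consider, for instance, fair bits that are independent apart from the relation $X_v=X_w$. In any graph, their distribution either belongs to the model or lies at total variation distance at least $1-2^{-1/2}>0.29$ from it.

\subsection{Continuous Variables}

\begin{cor}\label{cor:ties}
Let all the variables be real. There is a distribution in $\M(\G)$ under which $X_{V\setminus\{v\}}$ has a Lebesgue density and $\Pr(X_v=X_w)>0$ if and only if $v$ and $w$ are densely connected.
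\end{cor}

\begin{proof}
If they are densely connected then, following \citet{evans21}, use independent copies of the construction in Proposition \ref{prop:parity} as binary digits. This makes $X_{V\setminus\{v\}}$ uniform on a cube and $X_v=X_w$.

Conversely, let $Q$ be such a distribution. Under $P$, let $X_{V\setminus\{v\}}$ be standard normal and $X_v=X_w$. The restriction of $Q$ to $\{x_v=x_w\}$ is non-zero and absolutely continuous with respect to $P$, so $\rho(P,Q)>0$. If $v$ and $w$ were not densely connected, Theorem \ref{thm:gap}(b) would give $\rho(P,Q)\le K^{-1/2}$ for every $K$.
\end{proof}

\section{Separating Sets and Arid Graphs}\label{sec:sep}

Two non-adjacent vertices of a DAG are independent given some set of other vertices. Example \ref{exm:verma} shows that this fails for pairs that are not densely connected, since $P_0$ has no such independence. We now show that it fails by at most one observed mutual information.

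\begin{lem}\label{lem:local}
Let the state spaces be finite, and suppose that $v\in S$ has no children in $W=\an(S)$. Let $R$ be the dense component containing $v$, take $W=R\dcup F\dcup T$ from Lemma \ref{lem:peel}, and put $M=W\setminus(T\cup\{v\})$. For equations \eqref{eq:sem} generating $Q$, let $\kappa=q_R/q_{R\setminus\{v\}}$, which is a conditional distribution for $x_v$ given $x_{\fa(R)\setminus\{v\}}$. Then
\[
\E_Q\log\frac{Q(X_v\mid X_M)}{\kappa(X)}\le I_Q(X_M;X_T).
\]
\end{lem}

\begin{proof}
Since $\fa(W)=W$, we have $Q_W=q_W=\kappa\,f\,\tau$ with $f=q_{R\setminus\{v\}}\,q_F$. The function $f$ is sequential on $M$ and free of $x_v$, so $f(x)Q(x_T)$ is a distribution on $\X_{M\cup T}$. On the support of $Q$,
\[
\frac{Q(x_v\mid x_M)}{\kappa(x)}=\frac{\tau(x)}{Q(x_T\mid x_M,x_v)}\cdot\frac{f(x)\,Q(x_T)}{Q(x_M,x_T)}\cdot\frac{Q(x_M,x_T)}{Q(x_M)\,Q(x_T)}.
\]
The expected logarithm of each of the first two factors is minus a divergence, and that of the third is $I_Q(X_M;X_T)$.
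\end{proof}

\begin{thm}\label{thm:sep}
Let $v,w$ be distinct vertices, labelled so that $v\notin\an(w)$. They are not densely connected if and only if there are disjoint sets $C,T\subseteq V\setminus\{v,w\}$ such that every distribution in $\M(\G)$, on any state spaces, satisfies
\[
I(X_v;X_w\mid X_C)\le I(X_{C\cup\{w\}};X_T).
\]
\end{thm}

\begin{proof}
If they are densely connected, Proposition \ref{prop:parity} with $S=\{v,w\}$ makes the left side one and the right side zero, for every choice of $C$ and $T$.

Otherwise apply Lemma \ref{lem:local} with $S=\{v,w\}$, and put $C=M\setminus\{w\}$. As $\fa(R)$ avoids both $w$ and $T$, the function $\kappa$ is a conditional distribution for $x_v$ given $x_C$. The left side of the inequality in the lemma is therefore at least $I(X_v;X_w\mid X_C)$. Corollary \ref{cor:transfer} removes the restriction to finite state spaces.
\end{proof}

The lemma also has a causal reading. Given equations \eqref{eq:sem} with finite state spaces, define the \emph{confounding bias} at $v$ to be
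\[
\beta_v=\E_Q\log\frac{Q(X_v\mid X_{\pa(v)})}{q_{\{v\}}(X)}.
\]
This is the average divergence between the distribution of $X_v$ when its parents are observed and its distribution when they are set by intervention.

\begin{thm}\label{thm:bias}
If $\langle v\rangle=\{v\}$, there is a partition $\an(v)\setminus\{v\}=M\dcup T$ such that $\beta_v\le I(X_M;X_T)$ for all equations \eqref{eq:sem} with finite state spaces. If $\langle v\rangle\ne\{v\}$, there are binary equations for the canonical DAG under which all observed variables are independent and $\beta_v=1$. Hence $\G$ is arid if and only if such a bound holds at every vertex.
\end{thm}

\begin{proof}
Take $S=\{v\}$, whose only dense component is $R=\langle v\rangle$. If $R=\{v\}$, then in Lemma \ref{lem:local} we have $\kappa=q_{\{v\}}$ and $\pa(v)\subseteq M$. The left side of the inequality there equals $\beta_v+I(X_v;X_{M\setminus\pa(v)}\mid X_{\pa(v)})$, which is at least $\beta_v$.

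If $|R|\ge2$, use the equations in the proof of Proposition \ref{prop:parity}. Then $X_v=0$, and the other variables are independent fair bits. Since $Y_v$ is a fair bit, $q_{\{v\}}=1/2$, and so $\beta_v=1$.
\end{proof}

\section{Examples}\label{sec:exm}

\begin{exm}
Return to Example \ref{exm:verma}, with $S=\{v,w\}$. The cut is $Z_0=\{r\}$, $Z_1=\{t\}$. Under $P_\epsilon$ we have $\Delta=1-h(\epsilon)$, where $h$ is the binary entropy function, so Proposition \ref{prop:dist} gives $\KL(P_\epsilon\|Q)\ge h(\epsilon)$ throughout the model. This is the exact distance for every $\epsilon$. It is attained by
\[
X_t=X_w\oplus H,\qquad X_r=X_t\oplus E,\qquad X_v=X_r\oplus H\oplus E',
\]
where $E$ and $E'$ are independent Bernoulli$(\epsilon)$ variables.

The same graph attains the total variation bound of Theorem \ref{thm:gap}(b) when $K=L^2$. Let $\omega_1,\omega_2,H,E$ be independent and uniform on the integers modulo $L$, and set
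\[
X_w=(\omega_1,\omega_2),\qquad X_t=\omega_1+H,\qquad X_r=X_t,\qquad X_v=(X_r-H,E).
\]
This distribution is uniform on $L^4$ points. So is the target, under which $X_v=X_w$, $X_t$ and $X_r$ are independent and uniform. The two supports share $L^3$ points, so the distance is $1-K^{-1/2}$.
\end{exm}

\begin{exm}
The recursion \eqref{eq:chain} can be arbitrarily long. Take vertices $w,v,t_1,\dots,t_m,r_1,\dots,r_m$, with edges
\[
w\to t_m,\qquad t_j\to r_j\to v,\quad t_j\lrarr v\quad(j\le m),\qquad t_j\lrarr r_{j+1}\quad(j<m).
\]
With $S=\{v,w\}$, the recursion for $v$ removes $\{w,r_1\}$ and then $t_1,r_2,t_2,\dots,r_m,t_m$, one at a time. Nevertheless \eqref{eq:pair} holds, with $Z_0=\{r_1,\dots,r_m\}$ and $Z_1=\{t_1,\dots,t_m\}$.

Equality is possible for every $m$. Put fair bits $H_j$ on $t_j\lrarr v$ and $H'_j$ on $t_j\lrarr r_{j+1}$, let $X_w$ be a fair bit, and write $H'_0=0$ and $H'_m=X_w$. Set
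\[
X_{t_j}=H_j\oplus H'_j,\qquad X_{r_j}=X_{t_j}\oplus H'_{j-1},\qquad X_v=\bigoplus_{j=1}^m(X_{r_j}\oplus H_j).
\]
The sum telescopes to give $X_v=X_w$. Given $X_w$, the $2m-1$ hidden bits are in bijection with $X_{Z\setminus\{r_1\}}$. So the only dependence involving $Z$ is $X_{r_1}=X_{t_1}$, and both sides of \eqref{eq:pair} equal one.
\end{exm}

\begin{exm}
For sets, the factor $k$ in Theorem \ref{thm:main} is needed, because one visible dependence can serve several receivers. The idea is that of the butterfly network \citep{ahlswede00}. For $j=1,\dots,k$ take edges
\[
w\to t_j\to r\to a_j,\qquad t_j\lrarr a_j,\qquad t_i\to a_j\quad(i\ne j),
\]
and let $A=\{a_1,\dots,a_k\}$, $B=\{w\}$ and $C=\emptyset$. The constant in \eqref{eq:k} is $k=|S|-1$. Since $t_j$ is not a parent of $a_j$, the only rooted sets are the singletons of $S$, and $A$ and $B$ are densely separated.

Let $X_w=(\omega_1,\dots,\omega_k)$ consist of independent fair bits, put a fair bit $H_j$ on $t_j\lrarr a_j$, and set
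\[
X_{t_j}=\omega_j\oplus H_j,\qquad X_r=\bigoplus_iX_{t_i},\qquad X_{a_j}=H_j\oplus X_r\oplus\bigoplus_{i\ne j}X_{t_i}=\omega_j.
\]
Then $I(X_A;X_B)=k$, while $\Delta=k+(k+1)-2k=1$.
\end{exm}

\section{Discussion}\label{sec:disc}

\citet{evans21} suggested that model search should treat a dense connection as an edge. Our results supply the complementary fact: the absence of a dense connection carries a penalty that does not fade as the graph grows. Let $P$ be the empirical distribution of $N$ observations of finite-valued variables, and take $S=\{v,w\}$. By Proposition \ref{prop:dist}, the log-likelihood of \emph{every} graph that does not densely connect $v$ and $w$ falls short of the saturated log-likelihood by at least
\[
N\bigl(I_P(X_v;X_w)-\Delta_P\bigr).
\]
No model has to be fitted to obtain this number, and empty cells cause no difficulty. The bound is informative only if $\Delta_P$ is small enough. For a given graph, the blockwise bound of Proposition \ref{prop:dist} can do better, because it ignores all dependence within the blocks.

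For finite state spaces, the proofs of the inequalities use only that $q_W$ is a non-negative function of $x_{\fa(W)}$ obeying Lemma \ref{lem:tian}. These are the identities behind the nested Markov model. Our inequalities are thus a uniform version of nested constraints, and are different in kind from the Bell and instrumental inequalities.

\subsection{Remaining Questions}

The constant $k$ is optimal over all graphs, but we have not found the best constant for each graph. The Kullback--Leibler distance bounds are proved only for finite state spaces, and we have not studied how many samples are needed to detect a violation. Finally, Theorem \ref{thm:main} decides which conditional dependences among several variables can exist when the rest are noise. It does not decide when those variables can all be equal, which is the question with which \citet{evans21} closes.

\appendix

\section{General State Spaces}

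A discretized version of a distribution in $\M(\G)$ need not lie in $\M(\G)$, since a child may use digits of its parent that have been discarded. It does come close if the partitions are chosen from the last vertex backwards. The number of cells is then uncontrolled, which is harmless because our bounds do not depend on it.

\begin{lem}\label{lem:disc}
Let $X_V$ satisfy \eqref{eq:sem} on arbitrary state spaces. Let $\eta>0$, and let a finite measurable partition of each $\X_v$ be given. These partitions have finite refinements with the following property. If $Y_v$ is the cell containing $X_v$, then there are cell-valued variables $Y'_V$, on the same probability space and with distribution in $\M(\G)$, such that
\[
\Pr(Y_V\ne Y'_V)\le\eta\qquad\text{and}\qquad|H(Y_W)-H(Y'_W)|\le\eta\quad\text{for all }W\subseteq V.
\]
\end{lem}

\begin{proof}
Number the vertices $1,\dots,n$ in topological order, fix $\delta>0$, and treat $v=n,\dots,1$ in turn. Step $v$ refines only the partitions of the parents of $v$, so when it begins those of $v,\dots,n$ are final. Let $N_v$ be the product of their numbers of cells, and put $\delta_v=\delta/(1+\log N_v)$.

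As the finite partitions of the parents vary, the $\sigma$-fields $\sigma(Y_{\pa(v)},U_v)$ have as their union an algebra that generates $\sigma(X_{\pa(v)},U_v)$. Each of the finitely many events $\{Y_v=y\}$ can be approximated in probability by members of this algebra. We can therefore refine the partitions of the parents, and choose a measurable $g'_v$, so that
\[
\Pr\bigl(Y_v\ne g'_v(Y_{\pa(v)},U_v)\bigr)\le\delta_v.
\]
Later refinements preserve this, since $g'_v$ may ignore them.

Now define $Y'_v=g'_v(Y'_{\pa(v)},U_v)$ recursively, so that the distribution of $Y'_V$ is in $\M(\G)$. Let $J$ be the first $v$ with $Y_v\ne Y'_v$, or $n+1$ if there is none. Then $\Pr(J=v)\le\delta_v$ for $v\le n$, and $\Pr(Y_V\ne Y'_V)\le n\delta$. On the event $\{J=v\}$ the two vectors agree before $v$, so both $H(Y_W\mid Y'_W)$ and $H(Y'_W\mid Y_W)$ are at most
\[
H(J)+\sum_{v=1}^n\delta_v\log N_v\le H(J)+n\delta.
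\]
As $J$ takes only $n+1$ values, $H(J)\to0$ as $\delta\to0$. A small enough $\delta$ gives the result.
\end{proof}

\begin{cor}\label{cor:transfer}
Let $c>0$. If an inequality $I(X_A;X_B\mid X_C)\le c\TC(X_{W_1};\dots;X_{W_l})$ holds throughout $\M(\G)$ for all finite state spaces, then it holds for arbitrary state spaces.
\end{cor}

\begin{proof}
Fix $\eta>0$ and finite-valued functions $\xi_a$ of $X_a$, for $a\in A\cup B$. For a finite-valued $\xi$, martingale convergence shows that $H(\xi\mid Y_C)$ decreases to $H(\xi\mid X_C)$ as the partitions at $C$ are refined. So we can choose finite partitions at $C$ such that, for all their refinements,
\[
I(\xi_A;\xi_B\mid X_C)\le I(\xi_A;\xi_B\mid Y_C)+\eta.
\]
Apply Lemma \ref{lem:disc}, starting from these partitions and those defined by the $\xi_a$. The inequality holds for $Y'_V$, and both its sides are fixed linear combinations of entropies. Hence, for a constant $c'$ that depends only on $c$ and $l$,
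\begin{align*}
I(\xi_A;\xi_B\mid Y_C)\le I(Y_A;Y_B\mid Y_C)&\le c\TC(Y_{W_1};\dots;Y_{W_l})+c'\eta\\
&\le c\TC(X_{W_1};\dots;X_{W_l})+c'\eta.
\end{align*}
Let $\eta\to0$, and take the supremum over the $\xi_a$.
\end{proof}

\end{document}
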